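# How Many Traded Factors Can Leave Weakly Dependent Residuals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residuals of traded factors cannot be exactly idiosyncratic. We determine when they can be weakly dependent, meaning that their covariance matrix has bounded absolute row sums relative to the smallest eigenvalue of the return covariance matrix. Let $n$ assets load on $m=o(n)$ characteristics with i.i.d. bounded, standardized entries. Weak dependence is then attainable, in some economy and with some factor portfolios, if and only if $m=O(\log n)$. For $m\le n^{2/3}$, the least attainable dependence is of order $\max\{1,\sqrt{m/\log n}\}$. For OLS factors and loadings drawn uniformly from a sphere, with $m\to\infty$ and $m\le n^\gamma$ for some $\gamma<1$, we find its exact asymptotic value. It equals 4 up to $m\approx6.95\log n$ and increases thereafter.

**Keywords:** traded factors; approximate factor structure; weak cross-sectional dependence; spectral sparsification

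**JEL classification:** G12, C38, C58

## 1 Introduction

A characteristics-based factor model writes the excess returns of $n$ assets as

$$x=\Phi f+\epsilon,\qquad f=W^\top x, \tag{1}$$

with a prespecified $n\times m$ loading matrix $\Phi$ and $m$ factor portfolios $f$. Filipović and Schneider (2026, Section 3.4) prove that when the loadings are the regression loadings of such factors, the residual covariance matrix $\Sigma_\epsilon$ is singular. The residuals are thus never idiosyncratic in the strict sense. They also show that the defect involves only a fraction $m/n$ of all directions, and so fades in a large economy with a fixed number of factors.

Econometric theory usually asks for less than strict idiosyncrasy. A standard condition is weak cross-sectional dependence: the row sums $\sum_j|\operatorname{Cov}[\epsilon_i,\epsilon_j]|$ stay bounded as $n$ grows (Bai, 2003; Fan et al., 2013). This condition is compatible with singularity. Applications, meanwhile, use ever more characteristics. We therefore ask: *how many traded factors can a cross-section carry while its residuals remain weakly dependent?*

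Counting dimensions suggests that $m/n\to0$ should suffice. For independently drawn characteristics, the correct condition is $m=O(\log n)$.

Our first contribution is an impossibility result, Theorem 3.1. Suppose that the loadings span $p$ i.i.d. random characteristics, and normalize the smallest eigenvalue of the return covariance matrix to one. With high probability, some row sum is then at least a constant times $\min\{\sqrt{p/\log n},\,n/m\}$. The bound holds simultaneously for all return distributions and all weightings of the cross-sectional regression, including those tailored to the realized characteristics.

Our second contribution is a matching construction, Theorem 3.2. For $m\le n^{2/3}$ bounded i.i.d. characteristics, it gives economies in which the OLS factors attain this order. In these economies the loadings are the betas and all assets are priced exactly.

Our third contribution is the exact constant for OLS factors, Theorem 3.5. For spherically distributed loadings, with $m\to\infty$ and $m\le n^\gamma$, $\gamma<1$, the least attainable dependence is asymptotic to

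$$\frac1{\rho(1-\rho)},\qquad \rho:=\min\Big\{\tfrac12,\ \sqrt{1-(m/n)^{2/m}}\Big\}. \tag{2}$$

It is at least 4 however large the cross-section is, whereas non-traded factors attain 1.

All statements concern population moments in a single period. Probabilities refer to the draw of the characteristics. Section 2 defines the dependence measure, Section 3 states the results, Section 4 discusses their use, and Section 5 concludes. Appendix A lists the published tools we rely on, and Appendix B gives the proofs.

**Related literature.** Fama (1968) observed that a market factor built from the assets constrains their residuals. The closest work is Filipović and Schneider (2026), whose setting we adopt and whose obstruction concerns rank. Fan et al. (2008, 2011) allow a growing number of observed factors with diagonal or sparse residual covariances, without requiring the factors to be portfolios of the assets. Kozak and Nagel (2023) explain why many characteristics help OLS-type factors span the stochastic discount factor.

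For OLS factors our problem is a semidefinite program related to those used in sparse recovery. There, the order of the lower bound already follows from Kashin (1977) and Garnaev and Gluskin (1984), and d'Orsi et al. (2020) give related certificates up to constants. Projections onto a null space supply feasible points of size about $\sqrt m$ (d'Aspremont and El Ghaoui, 2011; Kelner et al., 2024), which is unbounded whenever $m\to\infty$. To our knowledge, three things are new here: the lower bound for arbitrary factor weights, where the kernel of $\Sigma_\epsilon$ is free and these arguments do not apply; the construction that gains the logarithm while keeping an exact kernel and a spectral gap; and formula (2).

We borrow several techniques. The lower bound uses the sparsifiers of Batson et al. (2012) in the form of Cohen et al. (2016). Riesz products are a classical way to approximate the projection onto linear functions (Méla, 1982). Our spherical construction is a signed random geometric graph, see Liu et al. (2023) for the unsigned case. Lemma B.1 follows the decoupling approach of Kaushik et al. (2025), arranged to keep the leading constant equal to one.

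## 2 Residual Dependence

### 2.1 Notation

Returns have mean $\mu$ and a nonsingular covariance matrix $\Sigma$. The loading matrix $\Phi$ has rank $m$, with $1\le m<n$, and rows $\varphi_i^\top$. We write $\Phi^+$ for its pseudoinverse and $P:=\Phi\Phi^+$ for the orthogonal projection onto its column space $\operatorname{Im}\Phi$.

The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|A\|_\infty:=\max_i\sum_j|A_{ij}|$. Symmetric matrices satisfy $\|A\|\le\|A\|_\infty$. Positive constants $c,C$ do not depend on $n$ or $m$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 The dependence ratio

We consider all factor portfolios in (1) with unit exposures,

$$W^\top\Phi=I_m. \tag{3}$$

This covers every cross-sectional regression with a nonsingular weighting, including OLS, GLS and moment weighting. It also covers any traded factors whose betas are $\Phi$, because $\Phi=\Sigma W(W^\top\Sigma W)^{-1}$ implies (3). The same holds for regression loadings, with the second moment matrix in place of $\Sigma$. Following Filipović and Schneider (2026), we call (1) *coherent* if $\Phi$ is the coefficient matrix of the regression of $x$ on $f$ without intercept and $\mathbb E[\epsilon]=0$.

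The *dependence ratio* of a representation is $\|\Sigma_\epsilon\|_\infty/\lambda_{\min}(\Sigma)$. Its denominator fixes the scale. Bounded row sums and a return covariance matrix bounded away from singularity together give a bounded ratio. The best values that a loading matrix permits are

$$K^\star(\Phi):=\inf_{\Sigma\succ0,\ W^\top\Phi=I}\frac{\|\Sigma_\epsilon\|_\infty}{\lambda_{\min}(\Sigma)},\qquad K^{\rm OLS}(\Phi):=\inf_{\Sigma\succ0,\ W^\top=\Phi^+}\frac{\|\Sigma_\epsilon\|_\infty}{\lambda_{\min}(\Sigma)}.$$

Both depend only on $\operatorname{Im}\Phi$, so redundant columns may be dropped.

**Lemma 2.1 (Attainable Residual Covariances).**

(i) *If (3) holds and $\lambda_{\min}(\Sigma)=1$, then $\Omega:=\Sigma_\epsilon$ satisfies $\Omega W=0$ and $v^\top\Omega v\ge|v|^2$ for all $v\perp\operatorname{Im}\Phi$. It has $m$ zero eigenvalues, and all others are at least one.*

(ii) *We have*

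$$K^{\rm OLS}(\Phi)=\min\{\|\Omega\|_\infty:\ \Omega=\Omega^\top,\ \Omega\Phi=0,\ \Omega\succeq I-P\}, \tag{4}$$

*and the minimum is attained by a coherent representation.*

In particular, $1\le K^\star\le K^{\rm OLS}$.

### 2.3 Loadings

Some assumption on the loadings is necessary.

**Example 2.2 (Industries).** If $\Phi$ consists of the indicators of a partition of the assets, then $\|I-P\|_\infty<2$. Hence $K^{\rm OLS}<2$ for any number of industries.

Our subject is characteristics on which every asset has a score. We use two models for them.

- **(A) Independent scores.** The entries of $\Phi$ are i.i.d. with mean zero, variance one and absolute value at most $b$. Uniform scores and median-split signs are examples.
- **(B) Spherical scores.** The rows of $\Phi$ are independent and uniform on the sphere of radius $\sqrt m$.

Because only the column space matters, correlated characteristics obtained from these by an invertible linear map are included.

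**Example 2.3 (Isotropic Noise).** In the running example of Filipović and Schneider (2026), $\Sigma=\Phi C\Phi^\top+\sigma^2I$ with $C\succeq0$. The OLS factors have $\Sigma_\epsilon=\sigma^2(I-P)$. Under (B), with $m\to\infty$ and $m\le n^\gamma$, $\gamma<1$, their dependence ratio is

$$\|I-P\|_\infty=(1+o_P(1))\sqrt{2m/\pi},$$

as Appendix B.8 verifies. The ratio diverges although the structural noise is uncorrelated across assets.

## 3 The Least Attainable Dependence

### 3.1 A bound for every weighting

One might hope to avoid the growth in Example 2.3 through a different economy, a different weighting or additional factors. The first theorem limits all three.

**Theorem 3.1 (Unavoidable Dependence).** *Let $Z$ be an $n\times p$ matrix of i.i.d. subgaussian entries with mean zero and variance one. With probability at least $1-4n^{-2}$, every loading matrix $\Phi$ of rank $m<n$ with $\operatorname{Im}Z\subseteq\operatorname{Im}\Phi$ satisfies*

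$$K^\star(\Phi)\ge c\,\min\Big\{\sqrt{\frac p{\log n}},\ \frac nm\Big\}.$$

*The constant $c$ depends only on the subgaussian norm of the entries.*

The other columns of $\Phi$ are arbitrary. They may include a constant, industry indicators and nonlinear functions of $Z$.

The proof compares two amounts of information. A residual covariance matrix $\Omega$ with row sums at most $K$ can be approximately described with $O(K^2r\log n)$ bits, where $r=\operatorname{tr}(I+\Omega)^{-1}$. Lemma 2.1 forces it to be aligned with the characteristics. For a fixed description, that alignment has probability at most $2e^{-cpr}$. The effective dimension $r$ cancels, leaving $K^2\log n\ge cp$.

### 3.2 Ordinary least squares attains the bound

**Theorem 3.2 (Attainability).** *Assume (A) and $m\le n^\gamma$ for a fixed $\gamma<1$. With high probability,*

$$K^{\rm OLS}(\Phi)\le C\max\Big\{1,\sqrt{\frac m{\log n}}\Big\},$$

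*where $C$ depends only on $b$ and $\gamma$.*

OLS residuals satisfy $\sum_j\varphi_j\epsilon_j=0$, so the residual of each asset must be offset by those of other assets. Example 2.3 spreads the offset over the whole cross-section. Our construction places it on the assets whose characteristics are most nearly parallel or opposite to $\varphi_i$. Such assets are plentiful when $m=O(\log n)$.

**Corollary 3.3 (Logarithmic Threshold).** *Assume (A).*

(i) *If $m=o(n)$, then $K^\star(\Phi)$ is bounded in probability if and only if $m=O(\log n)$.*

(ii) *If $m\le n^{2/3}$, then with high probability both $K^\star(\Phi)$ and $K^{\rm OLS}(\Phi)$ lie within constant factors of $\max\{1,\sqrt{m/\log n}\}$.*

### 3.3 The exact constant

The sharp lower bound for OLS factors starts from a deterministic inequality. For a loading matrix with nonzero rows, define

$$t_{ij}:=\frac{\varphi_i^\top\varphi_j}{|\varphi_i||\varphi_j|},\qquad M_{ij}:=|\varphi_i||\varphi_j|\,t_{ij}^3,\qquad\beta:=\frac{\operatorname{tr}(PM)}{\operatorname{tr}M}.$$

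Here $M$ is the Gram matrix of the rescaled three-way interactions of the characteristics. The number $\beta$ is the share of these interactions that the characteristics explain linearly.

**Proposition 3.4 (Cubic Bound).** *For every loading matrix with nonzero rows,*

$$K^{\rm OLS}(\Phi)\ge\frac{1-\beta}{a(1-a)}\ge4(1-\beta),\qquad a:=\min\Big\{\tfrac12,\ \max_{i\ne j}|t_{ij}|\Big\}.$$

For industries $\beta=1$. For spherical scores in the regime below $\beta\to0$, and the bound becomes exact once a few exceptional pairs are set aside.

**Theorem 3.5 (Exact Asymptotics).** *Assume (B), $m\to\infty$ and $m\le n^\gamma$ for a fixed $\gamma<1$. With $\rho$ as in (2),*

$$\rho(1-\rho)\,K^{\rm OLS}(\Phi)\longrightarrow1\quad\text{in probability}.$$

Thus $K^{\rm OLS}\to4$ as long as $n\ge m(4/3)^{m/2}$. To first order, this condition reads $m\le2\log n/\log(4/3)\approx6.95\log n$. When instead $m/\log n\to\infty$,

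$$K^{\rm OLS}(\Phi)=(1+o_P(1))\sqrt{\frac m{2\log(n/m)}}.$$

## 4 Implications for Practice

Three notions of idiosyncratic risk behave differently once the factors are traded. A nonsingular diagonal residual covariance matrix is never attainable. Bounded residual eigenvalues, as in Chamberlain and Rothschild (1983), are attainable for every $m$, by Example 2.3. Bounded row sums lie between the two, and for independent scores they permit only logarithmically many factors.

Sparsity conditions inherit the restriction. If residual variances are bounded, a bound on $\max_i\sum_j|(\Sigma_\epsilon)_{ij}|^q$ for some $q\in[0,1]$ implies bounded row sums. An asymptotic theory that imposes such a bound, with $\lambda_{\min}(\Sigma)$ bounded below and $\log n\ll m\ll n$ traded factors on independent scores, describes no economy with high probability. The condition can still be imposed on the structural noise of a model with non-traded factors. Results for fixed $m$ are not contradicted, and our bounds do not cover factors formed from assets outside the panel.

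Finally, Proposition 3.4 and program (4) require no return data. They show from the characteristics alone how much dependence the OLS residuals must display.

## 5 Conclusion

For independent characteristics, the feasibility of weakly dependent residuals is governed by $m/\log n$. For $m\le n^{2/3}$, no choice of factor weights improves on the order that OLS factors attain in the most favorable economy.

Two questions remain open. We have not shown that the constant in Theorem 3.5 is optimal among all weightings. Our bounds on $K^\star$ also cease to match once $m$ is substantially larger than $n^{2/3}$.

## Appendix A: Matrix and Probabilistic Preliminaries

**(T1) Sparsification** (Cohen et al., 2016, Section 4). Let $\|B\|\le1$ and $\|B\|_F^2\le r$ with $r\ge1$, and let $0<\varepsilon<1/2$. There is a nonnegative diagonal matrix $D$ with at most $Cr/\varepsilon^2$ nonzero entries such that $\|B^\top DB-B^\top B\|\le\varepsilon$.

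**(T2) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $z$ has independent, centered, unit-variance subgaussian coordinates, then

$$\mathbb P\big(|z^\top Gz-\operatorname{tr}G|\ge s\big)\le2\exp\big(-c\min\{s^2/\|G\|_F^2,\ s/\|G\|\}\big),$$

where $c$ depends only on the subgaussian norms.

**(T3) Rudelson's inequality** (Vershynin, 2012, Theorem 5.48). Let $B$ have $N\le n$ i.i.d. rows $b_i$ with second moment matrix $\Gamma$, where $n\ge2$. Then

$$\mathbb E\|B^\top B/N-\Gamma\|\le\max\{\|\Gamma\|^{1/2}\zeta,\ \zeta^2\},\qquad\zeta^2:=\frac{C\log n}N\,\mathbb E\max_i|b_i|^2.$$

With $\Delta:=\|B^\top B-N\Gamma\|$ we have $\|B\|-\sqrt{N\|\Gamma\|}\le\min\{\Delta/\sqrt{N\|\Gamma\|},\sqrt\Delta\}$. Using the first term when $\zeta^2\le\|\Gamma\|$ and the second otherwise gives

$$\mathbb E\big(\|B\|-\sqrt{N\|\Gamma\|}\big)_+\le C\big(\log n\ \mathbb E\max_i|b_i|^2\big)^{1/2}. \tag{5}$$

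This bound does not involve the dimension. By finite-rank projection it extends to rows in a separable Hilbert space.

**(T4) Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Independent centered vectors in $\mathbb R^d$, with norms at most $h$ and expected squared norms summing to at most $v$, have a sum whose norm exceeds $s$ with probability at most $(d+1)\exp(-s^2/(2v+2hs/3))$.

**(T5) Kashin–Garnaev–Gluskin inequality** (see Foucart and Rauhut, 2013, Chapters 9–10). Let $Z$ be a standard Gaussian $n\times m$ matrix with $m<n$. With probability at least $1-2e^{-cm}$, every $v$ with $Z^\top v=0$ satisfies $|v|\le C\sqrt{\log(en/m)/m}\,\sum_i|v_i|$.

**(T6) Funk–Hecke and Laplace formulas** (Atkinson and Han, 2012, Chapter 2). Let $t$ be the cosine between two independent uniform points on a sphere in $\mathbb R^m$, $m\ge3$. A bounded kernel $k(t)$ acts on spherical harmonics of degree $d$ as multiplication by $\mathbb E[k(t)R_d(t)]$, where

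$$R_d(t)=\mathbb E_\xi\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^d$$

and $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

## Appendix B: Proofs

### B.1 Proof of Lemma 2.1

(i) We have $\Omega=(I-\Phi W^\top)\Sigma(I-W\Phi^\top)$, so (3) gives $\Omega W=0$, with $W$ of rank $m$. If $\Phi^\top v=0$, then $v^\top\Omega v=v^\top\Sigma v\ge|v|^2$. By the Courant–Fischer theorem, $n-m$ eigenvalues are at least one.

(ii) For OLS factors $\operatorname{Im}W=\operatorname{Im}\Phi$. By (i), $\Sigma_\epsilon/\lambda_{\min}(\Sigma)$ is feasible in (4).

Conversely, let $\Omega$ be feasible. Take $\Sigma=P+\Omega$ and any $\mu\in\operatorname{Im}\Phi$. Then $\lambda_{\min}(\Sigma)=1$. The residual $\epsilon=(I-P)x$ has mean zero and covariance matrix $\Omega$, and $\operatorname{Cov}[\epsilon,f]=\Omega(\Phi^+)^\top=0$. The factors have a nonsingular covariance matrix, so the representation is coherent. The minimum in (4) exists by compactness. ∎

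### B.2 Proof of Theorem 3.1

*Step 1: an event that depends only on $Z$.* Let $G$ be symmetric with

$$\operatorname{tr}G>0,\qquad\|G\|\le4,\qquad\|G\|_F^2\le56\operatorname{tr}G. \tag{6}$$

Applying (T2) to $\operatorname{vec}Z$ and $I_p\otimes G$ gives

$$\mathbb P\big(\operatorname{tr}(Z^\top GZ)\le0\big)\le2\exp(-c_1p\operatorname{tr}G).$$

Write $s(H)$ for the number of nonzero entries of $H$. Let $\mathcal H$ be the set of invertible symmetric matrices $H$ with entries in $(20n)^{-1}\mathbb Z\cap[-n,n]$ such that $G=H^{-1}$ satisfies (6) and

$$c_1p\operatorname{tr}G\ge12\,s(H)\log n. \tag{7}$$

At most $(40n^4)^s\le n^{10s}$ such matrices have $s(H)=s$. Outside an event of probability at most $\sum_{s\ge1}2n^{-2s}\le4n^{-2}$, therefore,

$$\operatorname{tr}(Z^\top H^{-1}Z)>0\quad\text{for all }H\in\mathcal H. \tag{8}$$

Assume (8). Take any $\Phi$ as in the theorem, any $W$ satisfying (3), and any $\Sigma$ with $\lambda_{\min}(\Sigma)=1$. Put

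$$\Omega:=\Sigma_\epsilon,\qquad K:=\|\Omega\|_\infty\ge1,\qquad S:=(I+\Omega)^{-1},\qquad r:=\operatorname{tr}S.$$

If $K>n/(40m)$, there is nothing to prove. Otherwise

$$r\ge\frac n{1+K}\ge\frac n{2K}\ge20m. \tag{9}$$

*Step 2: a short description of $\Omega$.* For $i<j$ let $v_{ij}:=|\Omega_{ij}|^{1/2}(e_i+\operatorname{sign}(\Omega_{ij})e_j)$, and set $L:=\sum_{i<j}v_{ij}v_{ij}^\top$. Then $\Omega-L$ is diagonal and $0\preceq L\preceq2KI$.

The matrix $B$ with rows $(2K)^{-1/2}v_{ij}^\top S^{1/2}$ satisfies $B^\top B\preceq S$. Hence $\|B\|\le1$ and $\|B\|_F^2\le r$. By (T1) with $\varepsilon=1/(40K)$, some combination $L'$ of at most $CK^2r$ of the matrices $v_{ij}v_{ij}^\top$ satisfies $\|S^{1/2}(L'-L)S^{1/2}\|\le1/20$.

Obtain $H$ by rounding the entries of $\Omega-L+L'-\frac12I$ symmetrically to the nearest multiple of $1/(20n)$. Rounding preserves zeros and changes the matrix by at most $1/40$ in spectral norm. Thus $H-\Omega+\frac12I$ lies between $\pm(I+\Omega)/10$, that is,

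$$0.9\,\Omega-0.6\,I\preceq H\preceq1.1\,\Omega-0.4\,I. \tag{10}$$

The entries of $H$ are bounded by $2K\le n$. Since $n\le2Kr$, we also have $s(H)\le n+CK^2r\le C_1K^2r$.

*Step 3: the inverse satisfies (6).* Combine (10) with Lemma 2.1 and Weyl's monotonicity theorem. The matrix $H$ has $m$ eigenvalues in $[-0.6,-0.4]$. Each remaining eigenvalue corresponds to an eigenvalue $\omega\ge1$ of $\Omega$ and lies in $[0.15(1+\omega),\,1.1(1+\omega)]$.

So $G:=H^{-1}$ exists, with $\|G\|\le4$ and $\operatorname{tr}|G|\le7r$. By (9),

$$\operatorname{tr}G\ge\frac{r-m}{1.1}-2.5m\ge\frac r2.$$

Consequently $\|G\|_F^2\le28r\le56\operatorname{tr}G$.

*Step 4: the inverse is negative on the loadings.* By (10) and Lemma 2.1, $H$ is positive definite on $U:=(\operatorname{Im}\Phi)^\perp$. Let $0\ne z\in\operatorname{Im}\Phi$ and $u:=Gz$. For all $v\in U$ we have $v^\top Hu=v^\top z=0$. In particular $u\notin U$.

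If $u^\top Hu=z^\top Gz$ were nonnegative, $H$ would be positive semidefinite on $U+\mathbb Ru$. This space has dimension $n-m+1$, which is impossible with $m$ negative eigenvalues. Hence $z^\top Gz<0$, and $\operatorname{tr}(Z^\top GZ)\le0$.

By (8), $H\notin\mathcal H$, so (7) must fail. This gives $c_1pr/2<12C_1K^2r\log n$, and thus $K^2\ge cp/\log n$. ∎

### B.3 From kernels to economies

For a kernel $g$ on a probability space with law $\nu$, let $\|g\|_{\rm op}$ be the norm of its integral operator on $L^2(\nu)$.

**Lemma B.1 (Sampling a Kernel).** *Let $g$ be symmetric, with $|g|\le h$ and $\sup_z\int g(z,y)^2\nu(dy)\le\sigma^2$. For $z_1,\dots,z_n$ i.i.d. with law $\nu$, let $N$ have zero diagonal and off-diagonal entries $g(z_i,z_j)/n$. Then*

$$\mathbb E\big(\|N\|-\|g\|_{\rm op}\big)_+\le C\Big(\sigma\sqrt{\frac{\log n}n}+\frac{h\log n}n\Big).$$

*Proof.* Fix a partition of the indices into $I$ and $J$, and put $B:=(g(z_i,z_j))_{i\in I,j\in J}$. Let $T$ be the operator with rows $g(\cdot,z_j)\in L^2(\nu)$, $j\in J$. Their second moment operator has norm $\|g\|_{\rm op}^2$, so (5) gives

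$$\mathbb E\big(\|T\|-|J|^{1/2}\|g\|_{\rm op}\big)_+\le C\sigma\sqrt{\log n}.$$

Given $(z_j)_{j\in J}$, the rows $b_i$ of $B$ are i.i.d. with second moment matrix $TT^*$. Given $z_i$ instead, $|b_i|^2$ is a sum of independent terms in $[0,h^2]$ with total mean at most $n\sigma^2$. Hence $\mathbb E\exp(|b_i|^2/h^2)\le\exp(2n\sigma^2/h^2)$, and so $\mathbb E\max_i|b_i|^2\le2n\sigma^2+h^2\log n$. A conditional application of (5), followed by Jensen's inequality, yields

$$\mathbb E\big(\|B\|-|I|^{1/2}\|T\|\big)_+\le C\big(\sigma\sqrt{n\log n}+h\log n\big).$$

Since $|I||J|\le n^2/4$, the claimed bound holds with $2\|B\|/n$ in place of $\|N\|$. Finally, $N$ is the average over all $2^n$ partitions of the matrices with blocks $\frac2n\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. The claim follows by convexity. ∎

**Lemma B.2 (Construction).** *Fix $b$ and $\eta\in(0,1)$, and let $m\le n^{1-\eta}$. Let the rows of $\Phi$ be i.i.d. with a law $\nu$ that is supported on $\{|y|\le b\sqrt m\}$ and has $\int yy^\top\nu(dy)=I$. Let $0<\tau\le\min\{1/2,\,C\sqrt{\log n/m}\}$. Suppose that, for large $n$, a symmetric kernel $k$ satisfies on the support of $\nu$:*

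(a) $\int|k(z,y)|\,\nu(dy)\le1/\tau$;

(b) $|k|\le\tau n^{1-\eta}$;

(c) $\big|\int k(z,y)\,y\,\nu(dy)-z\big|\le n^{-\eta}$;

(d) $\|k-\ell\|_{\rm op}\le(1+o(1))\tau^2$, *where* $\ell(z,y):=z^\top y$.

*Then $K^{\rm OLS}(\Phi)\le(1+o_P(1))/(\tau(1-\tau))$.*

*Proof.* Let $A$ have zero diagonal and off-diagonal entries $k(\varphi_i,\varphi_j)/n$. Let $F:=(I-A)\Phi$, with rows $F_i$, and put $\delta:=n^{-\eta/3}$.

*Step 1: concentration.* We claim that, with high probability,

$$\|A\|_\infty\le1/\tau+\delta,\qquad\max_i|F_i|\le\delta\sqrt m, \tag{11}$$

$$\|\Phi^\top\Phi/n-I\|\le\delta,\qquad\|A-P\|\le(1+o(1))\tau^2+3\delta. \tag{12}$$

Given $\varphi_i$, the variables $|A_{ij}|$ are independent and at most $n^{-\eta}$. By (a) and (b), their means sum to at most $1/\tau$ and their second moments to at most $n^{-\eta}$. The vectors $A_{ij}\varphi_j/(b\sqrt m)$ obey the same bounds on size and second moments. By (c), the conditional mean of $\sum_jA_{ij}\varphi_j$ is within $n^{-\eta}+b\sqrt m/n$ of $\varphi_i$. Now (T4) and a union bound give (11), with failure probability at most $Cn^2\exp(-cn^{\eta/3})$.

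The first bound in (12) follows from (T3) and Markov's inequality. It implies $\|\Phi\Phi^\top/n-P\|\le\delta$. For the second, apply Lemma B.1 to $g=k-\ell$, for which both $h$ and $\sigma^2$ are $O(n^{1-\eta})$. With high probability $\|N\|\le\|g\|_{\rm op}+\delta$. The claim follows from (d) and

$$A=N+\Phi\Phi^\top/n-\operatorname{diag}(|\varphi_i|^2)/n.$$

*Step 2: imposing the kernel exactly.* Define $\Omega_0:=(I-P)(I-A)(I-P)$. Then $\Omega_0\Phi=0$, and by (12),

$$\Omega_0=(I-P)-(I-P)(A-P)(I-P)\succeq(1-\tau^2-o(1))(I-P). \tag{13}$$

With $Y:=(I-A)P=F\Phi^+=(P-A)P$, we have

$$\Omega_0=I-A-Y-Y^\top+PY.$$

*Step 3: the correction is negligible.* We have $\|\Phi^+\|\le2/\sqrt n$, so the rows of $P=\Phi\Phi^+$ have norm at most $2b\sqrt{m/n}$. An absolute row sum is at most $\sqrt n$ times the norm of the row. Using $Y^\top=PY^\top$, we obtain

$$\|Y\|_\infty\le2\delta\sqrt m,\qquad\|Y^\top\|_\infty+\|PY\|_\infty\le4b\sqrt m\,\|Y\|.$$

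Since $\tau\sqrt m\le C\sqrt{\log n}$,

$$\tau\,\|\Omega_0-(I-A)\|_\infty\le C\sqrt{\log n}\,(\delta+\|Y\|). \tag{14}$$

If $m\le\log^2n$, then $\|Y\|\le\|F\|_F\|\Phi^+\|\le2\delta\log n$. If $m>\log^2n$, then $\|Y\|\le\|A-P\|\le C/\log n+3\delta$. In both cases the right side of (14) tends to zero.

Hence $\|\Omega_0\|_\infty\le(1+o(1))(1+1/\tau)$. Dividing $\Omega_0$ by the constant in (13) makes it feasible in (4), and $(1+1/\tau)/(1-\tau^2)=1/(\tau(1-\tau))$. ∎

### B.4 Proof of Theorem 3.2 and Corollary 3.3

Set

$$\eta:=\frac{1-\gamma}3,\qquad q:=\frac4\eta,\qquad\tau:=\frac1{b^2}\min\Big\{\frac12,\ \frac1{1+q}\sqrt{\frac{\log n}m}\Big\}.$$

Note that $b\ge1$ and $\tau^{-2}\le Cm\le Cn^{1-3\eta}$. The kernels $L_\pm(z,y):=\prod_{l=1}^m(1\pm\tau z_ly_l)$ are positive and integrate to one in $y$. The monomials $\chi_J(y):=\prod_{l\in J}y_l$ are orthonormal, and

$$k_0:=\frac{L_+-L_-}{2\tau}=\sum_{|J|\text{ odd}}\tau^{|J|-1}\chi_J(z)\chi_J(y).$$

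Thus $k_0$ satisfies (c) without error, and $\|k_0-\ell\|_{\rm op}\le\tau^2$.

Define $k$ in the same way, with each $L_\pm$ replaced by $L_\pm\mathbf 1\{L_\pm\le n^\eta\}$. Then (a) holds. So does (b) for large $n$, because $|k|/\tau\le n^\eta/\tau^2\le Cn^{1-2\eta}$.

To bound the truncation error, use $L_\pm\le\exp(\pm\tau z^\top y)$ and Hoeffding's lemma:

$$\int L_\pm\mathbf 1\{L_\pm>n^\eta\}\,\nu(dy)\le n^{-4}\int L_\pm^{1+q}\,\nu(dy)\le n^{-4}e^{(1+q)^2\tau^2b^4m/2}\le n^{-3}.$$

Therefore $\sup_z\int|k-k_0|\,\nu(dy)\le n^{-2}$ for large $n$. This gives (c). Schur's test gives $\|k-k_0\|_{\rm op}\le n^{-2}=o(\tau^2)$, and hence (d). By Lemma B.2, $K^{\rm OLS}\le3/\tau$ with high probability, which proves the theorem.

For the corollary, take $Z=\Phi$ in Theorem 3.1. If $m=o(n)$ and $m/\log n$ is unbounded, the lower bound diverges along a subsequence. If $m=O(\log n)$, Theorem 3.2 gives boundedness. Part (ii) follows from $K^\star\ge1$ and from $n/m\ge\sqrt m$ for $m\le n^{2/3}$. ∎

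### B.5 Proof of Proposition 3.4

Let $\Omega$ be feasible in (4). Put $K:=\|\Omega\|_\infty$ and $D:=\sum_i|\varphi_i|^2=\operatorname{tr}M$. For $i\ne j$ define

$$w_{ij}:=|\Omega_{ij}|\,|\varphi_i||\varphi_j|/D,\qquad s_{ij}:=-\operatorname{sign}(\Omega_{ij})\,t_{ij},$$

and let $V:=\sum_i\Omega_{ii}|\varphi_i|^2/D$. With sums over $i\ne j$, we have

$$V=\sum w_{ij}s_{ij},\qquad V-\sum w_{ij}s_{ij}^3\ge1-\beta,\qquad V+\sum w_{ij}\le K.$$

The first relation is $\operatorname{tr}(\Omega\Phi\Phi^\top)=0$. The second is $\operatorname{tr}(\Omega M)\ge\operatorname{tr}((I-P)M)$, which holds because $M\succeq0$ by the Schur product theorem. The third holds because the matrix $(|\Omega_{ij}|)$ has spectral norm at most $K$. Eliminating $V$ gives

$$\sum w_{ij}(1+s_{ij})\,s_{ij}(1-s_{ij})\ge1-\beta,\qquad\sum w_{ij}(1+s_{ij})\le K.$$

The weights $w_{ij}(1+s_{ij})$ are nonnegative. For any $a\in(0,1/2]$ and $s\le a$, we have $s(1-s)\le a(1-a)$. For $s>a$ we use $s(1-s^2)\le s$. Hence

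$$1-\beta\le a(1-a)K+\sum_{i\ne j:\ |t_{ij}|>a}w_{ij}|t_{ij}|. \tag{15}$$

If $a=1/2$, the last sum can be omitted, since $s(1-s)\le1/4$ for all $s$. If $a=\max_{i\ne j}|t_{ij}|$, which is positive because $n>m$, the sum is empty. ∎

### B.6 Proof of Theorem 3.5: the upper bound

Let $\rho_0^2:=1-(m/n)^{2/m}$, so that $\rho=\min\{1/2,\rho_0\}$. From $\frac12\min\{u,1\}\le1-e^{-u}\le u$ we get

$$m\rho^2\to\infty,\qquad m\rho^2\le2\log n.$$

For fixed $z$, the cosine $t=z^\top y/m$ has density $c_m(1-t^2)^{(m-3)/2}$, with $c_m\ge c\sqrt m$.

Fix $\theta\in(0,1)$. Put $\tau:=\theta\rho$ and $\tau':=\tau+m^{-1/2}$, and define

$$k:=\frac{\operatorname{sign}(t)\,\mathbf 1\{\tau\le|t|\le\tau'\}}{\mathbb E\big[|t|\,\mathbf 1\{\tau\le|t|\le\tau'\}\big]}.$$

The denominator is at least $\tau\pi_0$, where $\pi_0:=\mathbb P(\tau\le|t|\le\tau')$. This gives (a). Rotational symmetry and $\mathbb E[kt]=1$ give (c) without error.

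For large $n$ we have $\tau'^2\le\theta\rho_0^2$. Since $1-\theta\rho_0^2\ge(1-\rho_0^2)^\theta$,

$$\pi_0\ge c(1-\tau'^2)^{m/2}\ge c(m/n)^\theta.$$

Thus $|k|/\tau\le1/(\tau^2\pi_0)\le Cn(m/n)^{1-\theta}$. This gives (b) with $\eta:=(1-\gamma)(1-\theta)/2$.

For (d), note that $\ell$ is the kernel of the projection onto harmonics of degree one. By (T6), $k$ has eigenvalue one in degree one and zero in even degrees. The complex number in (T6) has modulus at most $\min\{1,|t|+|\xi|\}$. For $d\ge3$, Minkowski's inequality therefore gives $|R_d(t)|\le(|t|+Cm^{-1/2})^3$. Hence

$$\|k-\ell\|_{\rm op}\le(\tau'+Cm^{-1/2})^3/\tau=(1+o(1))\tau^2.$$

Lemma B.2 now yields $\rho(1-\rho)K^{\rm OLS}\le1/\theta+o_P(1)$, and $\theta<1$ was arbitrary. ∎

### B.7 Proof of Theorem 3.5: the lower bound

By (T3), $P\preceq2\Phi\Phi^\top/n$ with high probability. Since $\mathbb E\,t_{ij}^4\le3/m^2$ for $i\ne j$,

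$$\beta\le\frac{2m}{n^2}\sum_{i,j}t_{ij}^4=O_P\Big(\frac mn+\frac1m\Big)=o_P(1).$$

Fix $\lambda>1$ and take $a:=\min\{1/2,\lambda\rho\}$, so that $a(1-a)\le\lambda\rho(1-\rho)$. Apply (15) to a minimizer $\Omega$ of (4), noting that $w_{ij}=|\Omega_{ij}|/n$. It suffices to show that the last sum in (15) is $o_P(1)\rho K$ when $a<1/2$. In that case $a=\lambda\rho_0$.

*Step 1: the rows of $\Omega$ are spread out.* With high probability, every $v$ with $\Phi^\top v=0$ satisfies

$$|v|\le C\sqrt{\log n/m}\,\sum_i|v_i|.$$

If $m\le C_0\log n$, this is trivial. Otherwise, for $C_0$ large enough, $\Phi$ is a standard Gaussian matrix with rows rescaled by factors that lie in $[1/2,2]$ with high probability, and (T5) applies. Every row of $\Omega$ is such a vector $v$, so

$$\|\Omega\|_F\le CK\sqrt{n\log n/m}. \tag{16}$$

*Step 2: large cosines are rare.* The variable $t^2$ has law $\operatorname{Beta}(\frac12,\frac{m-1}2)$, which is stochastically dominated by $\operatorname{Beta}(1,\frac{m-1}2)$. Hence $\mathbb P(t^2>u)\le(1-u)^{(m-1)/2}$. Integrating this tail and using $1-\lambda^2\rho_0^2\le(1-\rho_0^2)^{\lambda^2}$ gives

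$$\mathbb E\big[t^2\mathbf 1\{|t|>a\}\big]\le\Big(a^2+\frac2m\Big)(1-a^2)^{(m-1)/2}\le C\rho^2(m/n)^{\lambda^2}. \tag{17}$$

*Step 3: conclusion.* By the Cauchy–Schwarz inequality, (16), (17) and Markov's inequality,

$$\frac1n\sum_{i\ne j:\ |t_{ij}|>a}|\Omega_{ij}||t_{ij}|\le\rho K\cdot O_P\Big(\sqrt{\log n}\,(m/n)^{(\lambda^2-1)/2}\Big)=o_P(1)\,\rho K.$$

Thus (15) gives $\rho(1-\rho)K^{\rm OLS}\ge1/\lambda-o_P(1)$, and $\lambda>1$ was arbitrary. ∎

### B.8 Verification of Example 2.3

By (T3), $\|P-\Phi\Phi^\top/n\|=o_P(1)$. Since $P-\Phi\Phi^\top/n=P(P-\Phi\Phi^\top/n)$, the rows of this matrix have norm $o_P(\sqrt{m/n})$ uniformly. Its absolute row sums are therefore $o_P(\sqrt m)$.

The $i$th absolute row sum of $\Phi\Phi^\top/n$ is $(m/n)\sum_j|t_{ij}|$. Given $\varphi_i$, the variables $\sqrt m\,|t_{ij}|$, $j\ne i$, are i.i.d. and uniformly subgaussian, with mean tending to $\sqrt{2/\pi}$. A union bound shows that all these row sums equal $(1+o_P(1))\sqrt{2m/\pi}$. The identity matrix changes them by at most one. ∎
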